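# Directed Cyclic Graphs, Chain Graphs with Hidden Variables, and the Limits of Acyclic Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Spirtes (1993) showed that d-separation determines the conditional independence relations of a linear structural equation model with feedback. He also gave a cyclic graph whose relations no directed acyclic graph reproduces exactly. I determine how large this discrepancy can be, allowing as competitors all Lauritzen–Wermuth–Frydenberg chain graphs with any number of latent and selection variables. There are cyclic graphs on $n$ vertices with which every competitor agrees on only a fraction $1/2+o(1)$ of all pairwise conditional independence statements. A complete or empty graph always achieves $1/2$. In the worst case, exactly $2^{\lfloor n/2\rfloor-1}$ competitors are needed to entail all the independence relations of a directed graph and no others. I also find the exact worst-case number needed for the dependence relations of one pair of variables, given the sizes of the strongly connected components. Finally, for fixed $q\ge1$, the worst-case number of acyclic subgraphs needed to exhibit all d-connections given at most $q$ variables is $\Theta(n^q)$.

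## 1. Introduction

Many methods for graphical models were developed for directed acyclic graphs (DAGs), and a natural way to extend them to feedback is to replace a cyclic graph by an acyclic one. For general non-linear systems this works well. Their separation criterion, now called σ-separation, is d-separation in a single DAG obtained by collapsing the cycles (Spirtes 1995; Forré and Mooij 2017). Mooij and Claassen (2020) use this reduction to carry causal discovery algorithms over to such systems.

Linear systems entail more independence relations. Spirtes (1993) proved that these are given by d-separation in the cyclic graph itself, and made three comparisons with graphs that have no directed cycles:

- A certain graph on four vertices is not equivalent to any DAG with latent variables, or to the corresponding chain graph (his Sections 4 and 5).
- The moral graph of a cyclic graph entails a subset of its independence relations (his Theorem 5).
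- Every d-connection of a cyclic graph holds in some acyclic subgraph (his Lemma 6).

Richardson (1998) describes further differences between chain graphs and cyclic graphs, and Claassen and Mooij (2023) use ancestral graphs to decide when two cyclic graphs are equivalent. As far as I know, it has remained possible that one well-chosen acyclic model is always nearly correct, or that a few such models together are always exact. This paper rules out both possibilities and gives matching bounds. The proofs are in the Appendix.

## 2. Cyclic Graphs and Acyclic Models

Let $G$ be a directed graph on a set $V$ of $n$ vertices. Cycles are allowed, but edges from a vertex to itself are not. The **family** $\mathrm{Fam}(v)$ consists of $v$ and its parents. $\mathrm{An}(A)$ is the set of ancestors of $A$, including $A$. A **component** of $G$ is a strongly connected component, and $\mathrm{Pa}(C)$ is the set of vertices outside $C$ with a child in $C$.

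A **statement** $(x,y\mid Z)$ consists of an unordered pair of distinct vertices and a set $Z\subseteq V\setminus\{x,y\}$. Its **order** is $|Z|$. The vertices $x$ and $y$ are **d-connected** given $Z$ if some path between them has all its colliders in $\mathrm{An}(Z)$ and none of its other vertices in $Z$. Otherwise they are **d-separated**.

We use two standard reformulations, both valid for cyclic graphs (see Lauritzen et al. 1990; Spirtes 1995; Koster 2002; Forré and Mooij 2017).

**(M)** Form an undirected graph on $\mathrm{An}(\{x,y\}\cup Z)$ by making the family of each of its vertices a clique. Then $x$ and $y$ are d-connected given $Z$ if and only if a path in this graph joins them and avoids $Z$.

**(W)** Let $G^Z$ be $G$ without the edges out of $Z$. Then $x$ and $y$ are d-connected given $Z$ if and only if there is a sequence $x,z_1,\dots,z_r,y$, with $r\ge0$ and all $z_i\in Z$, in which consecutive terms have a common ancestor in $G^Z$.

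Criterion (W) restates the existence of a walk whose colliders are in $Z$ and whose non-colliders are not.

By Spirtes's Theorem 2, the partial covariance of a d-connected pair is a non-zero rational function of the parameters. So almost every linear model with graph $G$ and independent Gaussian errors has exactly the d-separations of $G$ as its independence relations.

A **chain graph** has directed and undirected edges. A vertex $u$ is **anterior** to $v$ if $u=v$, or if some path from $u$ to $v$ has all its directed edges pointing towards $v$. It is required that the head of a directed edge is never anterior to its tail. The connected pieces formed by the undirected edges are the **chain components**.

An **acyclic model** $M$ over $V$ is a chain graph on a finite disjoint union $V\cup L\cup S$, where $L$ is a set of latent variables and $S$ is a set of selection variables. To evaluate $(x,y\mid Z)$, restrict $M$ to the vertices anterior to $\{x,y\}\cup Z\cup S$, join any two parents of the same chain component, and drop all directions. We say that $M$ **connects** $x$ and $y$ given $Z$ if a path in this moral graph joins them and avoids $Z\cup S$. Otherwise $M$ **separates** them.

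This is the Lauritzen–Wermuth–Frydenberg criterion (Frydenberg 1990; for hidden variables, Sadeghi 2016). The class includes DAGs and undirected graphs, and it represents every ancestral graph (Richardson and Spirtes 2002). An acyclic model need not share any edges with $G$, and there is no bound on $|L|$ or $|S|$.

## 3. Cyclic Graphs and a Single Acyclic Model

For every $G$, either the complete graph or the empty graph agrees with $G$ on at least half of all statements. Asymptotically, nothing better can be guaranteed.

**Theorem 1:** For all sufficiently large $n$ there is a directed graph $G_n$ on $n$ vertices, whose cycles are vertex-disjoint and of length two, such that every acyclic model agrees with $G_n$ on a fraction
$$\tfrac12+O(n^{-1/300})$$
of the $\binom n2 2^{n-2}$ statements. The error bound is two-sided, and its constant is absolute.

Applying the theorem to the complete graph shows that about half of all statements are d-separations of $G_n$. It follows that an acyclic model entailing no false independence entails a vanishing fraction of the true ones. Likewise, an acyclic subgraph exhibits a vanishing fraction of the d-connections. The exponent has not been optimized.

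The construction repeats the four-vertex graph $x\to a\rightleftarrows b\leftarrow y$ considered by Spirtes. There $x$ and $y$ are d-connected just when exactly one of $a,b$ is conditioned on. A **strand** of length $w$ from a set $P$ to a set $Q$ has the form
$$P\to a_1\rightleftarrows b_1\leftarrow h_1\to a_2\rightleftarrows b_2\leftarrow\cdots\leftarrow h_{w-1}\to a_w\rightleftarrows b_w\leftarrow Q .$$
Every member of $P$ is a parent of $a_1$, and every member of $Q$ is a parent of $b_w$. The strand has $3w-1$ vertices of its own, and we call the $h_r$ its **links**. It is **open** for $Z$ if $Z$ contains no link and exactly one vertex of each two-cycle. For uniformly random $Z$ this has probability $p=2^{1-2w}$.

Put $w=\lfloor\frac14\log_2n\rfloor$. Define $\lambda_0\approx1.23$ by $1-e^{-\lambda_0}=2^{-1/2}$, and let $N=\lceil\lambda_0/p\rceil\le4^w$. The graph $G_n$ has disjoint sets $U_0,U_1,\dots,U_{2^w}$ of parentless vertices, with $|U_0|=w$. For each $i\ge1$ it has a **bundle** of $N$ strands from $U_i$ to $U_0$. All strands are disjoint. The strands and $U_0$ use at most $3w8^w\le3w2^{-w}n$ vertices. The remaining vertices are divided as evenly as possible among $U_1,\dots,U_{2^w}$. A bundle is a version of the tribes function of Ben-Or and Linial (1985).

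The idea of the proof is as follows. In an acyclic model the variables can be ordered so that the earlier ones determine whether conditioning on the next can only create a connection or only destroy one. This lets us close an open strand, in many different ways, without lowering the model's verdict from "connected" to "separated". Averaged over the strands, the resulting conditioning sets are almost uniformly distributed. The same is true with the two verdicts exchanged, so the verdict is almost independent of whether any strand is open.

## 4. Independence Relations and Families of Acyclic Models

When one graph cannot represent a set of independence relations, one may use several (see, for example, Paz, Geva and Studený 2000). Call $M$ an **independence map** of $G$ if every separation of $M$ is a d-separation of $G$. Spirtes's Theorem 5 says that the moral graph is one. The next theorem says exactly how many are needed to recover everything.

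**Theorem 2:** For $n\ge2$ and $q\ge0$ let
$$B(n,q)=\sum_{i=0}^{\lfloor q/2\rfloor}\binom{\lfloor n/2\rfloor-1}{i}.$$

(a) Every directed graph on $n$ vertices has a family of at most $B(n,q)$ independence maps that together entail all its d-separations of order at most $q$. They can be taken to be chain graphs without latent or selection variables.

(b) For some directed graph on $n$ vertices, no smaller family of independence maps has this property, even if latent and selection variables are allowed.

With no restriction on the order, the number is $2^{\lfloor n/2\rfloor-1}$.

The graph in (b) consists of $t=\lfloor n/2\rfloor-1$ parallel copies $x\to a_i\rightleftarrows b_i\leftarrow y$, with an isolated vertex added if $n$ is odd. Each of the $2^t$ unions of pairs $\{a_i,b_i\}$ d-separates $x$ from $y$. No independence map entails two of these relations.

## 5. Dependence Relations and Families of Acyclic Models

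Say that a family of acyclic models **represents the dependence** of $x$ and $y$ in $G$ if, for every $Z$, they are d-connected given $Z$ exactly when some member of the family connects them given $Z$. By Spirtes's Lemma 6, the acyclic subgraphs of $G$ form such a family.

**Theorem 3:** Let $m_1,\dots,m_t\ge2$.

(a) Suppose that the components of $G$ with more than one vertex have sizes $m_1,\dots,m_t$. Then the dependence of any one pair of vertices is represented by at most $m_1m_2\cdots m_t$ acyclic models.

(b) There is such a graph, on $t+1+3\sum_r m_r$ vertices, with a pair whose dependence is not represented by fewer. Its non-trivial components are simple cycles. If every $m_r=2$, then $3t+1$ vertices suffice.

The models in (a) are built for one pair and may misdescribe other pairs. When the non-trivial components are simple cycles, however, the $\prod_r m_r$ subgraphs obtained by deleting one edge from each cycle serve for all pairs at once. Part (b) shows that this obvious family can be optimal among all families of acyclic models. In particular, $2^{(n-1)/3}$ models can be necessary when $n\equiv1\pmod3$.

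## 6. Cyclic Graphs and Their Acyclic Subgraphs

Now keep Spirtes's requirement that the models be subgraphs of $G$ (on the same vertices). Let $\alpha(G,q)$ be the least number of acyclic subgraphs such that every d-connection of $G$ of order at most $q$ holds in one of them. Applying his lemma to each statement separately gives $O(n^{q+2})$ for fixed $q$. When $q\ge1$ this can be improved by a factor of order $n^2$, and by no more.

**Theorem 4:**

(a) For every directed graph on $n$ vertices, $\alpha(G,q)\le n+\sum_{i=1}^q i\binom ni$. If $G$ is strongly connected, then $\alpha(G,q)\le\sum_{i=0}^q\binom ni$.

(b) For the graph $u_1\rightleftarrows u_2\rightleftarrows\cdots\rightleftarrows u_n$ and $q\le n-2$, we have $\alpha(G,q)\ge\sum_{i=0}^q\binom{n-1-i}{i}$. For $q=n-2$ this sum is the Fibonacci number $F_n$.

(c) For each $k\ge1$ there is a graph on $n=6k+2$ vertices that becomes acyclic when one edge is deleted and has $\alpha(G,n-2)\ge2^{k-1}$.

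Thus for fixed $q\ge1$ the worst case is $\Theta(n^q)$. Among strongly connected graphs it is $(1+o(1))\,n^q/q!$, which is asymptotically one subgraph for each conditioning set.

## 7. Some Open Questions

1. What is the best error term in Theorem 1? Does the theorem hold for graphs of bounded degree?

2. By Theorem 4, the exponential growth rate of the largest $\alpha(G,n-2)$ lies between the golden ratio and 2. What is it?

3. Can the models in Theorem 3(a) be chosen to serve all pairs at once?

4. Do the lower bounds hold for chain graphs under the Andersson–Madigan–Perlman interpretation? The proofs below do not cover that case.

## Appendix

Fix an acyclic model $M$ and two vertices $x,y\in V$, and let $W=V\setminus\{x,y\}$. For $Z\subseteq W$, let $g(Z)=1$ if $M$ connects $x$ and $y$ given $Z$, and $g(Z)=0$ otherwise. We write $\triangle$ for symmetric difference.

Order $W$ linearly so that $u$ precedes $v$ whenever $v$ is anterior to $u$ and $u$ is not anterior to $v$. Let $D(v)$ be the set of vertices that precede $v$ and to which $v$ is anterior. Say that $Z$ **covers** $v$ if $v$ is anterior to $\{x,y\}\cup S$, or if $Z$ meets $D(v)$. This depends only on the members of $Z$ that precede $v$.

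The first lemma is a variant of the ordered upward and downward stability properties of Sadeghi (2017).

**Lemma 1:** Let $v\in W\setminus Z$. If $Z$ covers $v$, then $g(Z\cup\{v\})\le g(Z)$. Otherwise $g(Z\cup\{v\})\ge g(Z)$.

Proof. Let $R$ be the set of vertices anterior to $\{x,y\}\cup Z\cup S$. If $Z$ covers $v$, then $v\in R$. Adding $v$ to $Z$ then leaves the moral graph unchanged and blocks one more vertex.

Suppose that $Z$ does not cover $v$ and that $g(Z)=1$. Let $C$ be the chain component of $v$. It contains neither $x$ nor $y$. Adding $v$ to $Z$ can only enlarge the moral graph, so it suffices to show that a shortest connecting path avoids $C$. This is clear if $C\cap R=\varnothing$.

Otherwise $C\subseteq R$. Suppose that $C$ had a child in $R$. That child would be anterior to some $u\in\{x,y\}\cup Z\cup S$. Then $v$ would be anterior to $u$ and $u$ would not be anterior to $v$, so $Z$ would cover $v$. Hence $C$ has no child in $R$. Its only neighbors in the moral graph are therefore its parents, which are pairwise adjacent. A shortest connecting path does not enter $C$. ∴

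**Lemma 2:** Let $Z,Z'\subseteq W$ be distinct.

(a) If $g(Z)=g(Z')=0$, then there is $v\in Z\triangle Z'$ such that $g(Z\triangle\{v\})=0$ or $g(Z'\triangle\{v\})=0$.

(b) If $g(Z)=g(Z')=1$, then either $g(Z\cap Z')=1$, or $g=1$ on some set obtained by adding one new vertex to $Z$ or to $Z'$.

Proof. (a) Let $v$ be the first vertex of $Z\triangle Z'$. Either both sets cover $v$ or neither does. In the first case add $v$ to the set that lacks it, and in the second delete $v$ from the set that contains it. Lemma 1 gives the result.

(b) Suppose that $Z\cap Z'$ covers every vertex of $Z\triangle Z'$. By Lemma 1 we can delete the members of $Z\setminus Z'$ from $Z$ one at a time while keeping $g=1$.

Otherwise let $v$ be the first vertex of $Z\triangle Z'$ not covered by $Z\cap Z'$. The earlier vertices of $Z\triangle Z'$ are covered by $Z\cap Z'$. Since anteriority is transitive, none of them is in $D(v)$. So neither $Z$ nor $Z'$ covers $v$. Add $v$ to the set that lacks it and apply Lemma 1. ∴

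**Lemma 3:** In $G_n$, let $x\in U_i$ and $y\in U_j$ with $1\le i<j$. Then $x$ and $y$ are d-connected given $Z$ if and only if $U_0\not\subseteq Z$ and bundles $i$ and $j$ each contain an open strand.

Proof. We use (M). Consider a two-cycle $a\rightleftarrows b$ whose other parents form the set $P$ on the left and the set $Q$ on the right. Its families are $P\cup\{a,b\}$ and $Q\cup\{a,b\}$, and it has no other descendants.

If $Z$ contains neither $a$ nor $b$, both are absent from the graph in (M). If $Z$ contains both, both are blocked. If $Z$ contains exactly one, the other is adjacent to all of $P\cup Q$. No edge joins $P$ to $Q$ directly. Hence a path avoiding $Z$ can cross a strand exactly when the strand is open.

Every path from $x$ to $y$ must cross a strand of bundle $i$, visit $U_0$, and cross a strand of bundle $j$. Conversely, an open strand in each bundle and a vertex of $U_0\setminus Z$ supply such a path. ∴

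Let $\lambda=Np$, so that $\lambda_0\le\lambda\le\lambda_0+p\le2$, and let $\varepsilon=w(2/3)^{w/40}$. In the next lemma $Z$ is a uniformly random subset of $W$. All implied constants are absolute.

**Lemma 4:** Let $M$ be any acyclic model over the vertices of $G_n$, and let $x,y$ lie outside the strands. Fix a bundle, and let $\nu=\nu(Z)$ be its number of open strands. Let $\psi(Z)\in[0,1]$ be any function that does not depend on the vertices of the strands of this bundle. Then
$$E\big[g\,\psi\,\mathbf 1_{\nu\ge1}\big]=(1-e^{-\lambda})\,E[g\,\psi]+O(\varepsilon).$$

Proof. We show, for each of $f=g$ and $f=1-g$, that
$$E\big[f\psi\,(\mathbf 1_{\nu=0}-e^{-\lambda})\big]\ge-O(\varepsilon).\tag{1}$$
The two left-hand sides sum to $E[\psi]\,((1-p)^N-e^{-\lambda})=O(p)$. So (1) implies that each is $O(\varepsilon)$ in absolute value, which gives the lemma.

*Step 1: changes that do not decrease $f$.* Call $v$ **heavy** if it is anterior to $\{x,y\}\cup S$ or if $|D(v)|\ge4w$. Say that $Z$ **marks** $v$ if $v$ is heavy or $Z$ meets $D(v)$. Like covering, this depends only on the members of $Z$ that precede $v$.

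Let $T$ be the vertex set of a strand in the bundle. Call $Z$ **regular** for $T$ if $Z\setminus T$ covers every heavy vertex of $T$. Regularity depends only on $Z\setminus T$. Since $|T|<3w$, it fails with probability at most $3w2^{-w}$. If $Z$ is regular, then marking and covering coincide on $T$, however $Z\cap T$ is altered.

For $f=g$, let $s_T(Z)$ consist of the marked vertices of $T\cap Z$ and the unmarked vertices of $T\setminus Z$. For $f=1-g$, let $s_T(Z)$ be the complement of that set in $T$. The map $s_T$ has three properties.

(i) *If $Z$ is regular for $T$ and $J\subseteq s_T(Z)$, then $f(Z\triangle J)\ge f(Z)$.* Change the vertices of $J$ from last to first. A change does not affect the marks of the vertices still to be changed, so Lemma 1 applies at every step.

(ii) *For fixed $Z\setminus T$, the map $Z\cap T\mapsto s_T(Z)$ is injective.* At the first vertex where two sets differ their marks agree, so their images differ there. (This is the injectivity of outmaps familiar from unique sink orientations; see Szabó and Welzl 2001.)

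(iii) *The set $s_T(Z)$ depends on at most $12w^2$ vertices outside $T$.* These are the members of the sets $D(v)$ for non-heavy $v\in T$.

*Step 2: closing a strand.* Let $m=\lfloor w/20\rfloor$. Call $Z$ **good** for $T$ if $T$ is open and $|s_T(Z)|\ge2m$. There are $2^w$ values of $Z\cap T$ that make $T$ open. The number of subsets of $T$ of size at most $w/10$ is at most $(30e)^{w/10}\le2^{2w/3}$. By (ii), for every fixed $Z\setminus T$, all but a fraction $2^{-w/3}$ of the open values are good.

For good $Z$, use a fixed rule to select $m$ vertices of $s_T(Z)$, no two in the same two-cycle. Put each of them into a random set $J$ independently with probability $1/3$. If $J\ne\varnothing$, then $T$ is not open for $Z\triangle J$. Define
$$\rho_T(Z')=\frac1p\sum_{Z\text{ good for }T,\ Z\ne Z'}\Pr(Z\triangle J=Z'\mid Z).$$
Then for every function $F$,
$$E[\rho_TF]=E\big[\mathbf 1_{Z\text{ good},\,J\ne\varnothing}\,F(Z\triangle J)\ \big|\ T\text{ open}\big].\tag{2}$$
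Since $J\subseteq T$, the conditional mean $\bar\rho_T=E[\rho_T\mid Z\setminus T]$ satisfies
$$1-\delta\le\bar\rho_T\le1,\qquad\text{where }\delta=2^{-w/3}+(2/3)^m=O(\varepsilon).$$

We also need a pointwise bound. Given $Z'$, let $k$ be the number of links of $T$ in $Z'$, plus the number of two-cycles of $T$ that meet $Z'$ in zero or two vertices. Every transition to $Z'$ has $|J|=k$, and there are at most $2^k$ possible origins $Z$. Therefore
$$\rho_T(Z')\le\frac1p\,2^k\Big(\frac13\Big)^k\Big(\frac23\Big)^{m-k}=\frac1p\Big(\frac23\Big)^m.\tag{3}$$

*Step 3: averaging over strands.* Let $\xi_T=\rho_T-\bar\rho_T$. By (3) and $E\rho_T\le1$,
$$E\xi_T^2\le E\rho_T^2\le p^{-1}(2/3)^m.$$
If $\xi_T$ does not depend on any vertex of another strand $T'$, then averaging first over $Z\cap T'$ gives $E[\xi_T\xi_{T'}]=0$. By (iii), each $\xi_T$ depends on at most $12w^2+1$ strands. The Cauchy–Schwarz inequality, applied to the remaining pairs, gives
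$$E\Big(p\sum_T\xi_T\Big)^2\le p^2N(12w^2+1)\,p^{-1}(2/3)^m=O(\varepsilon^2).$$
Together with the bounds on $\bar\rho_T$, this yields
$$E\Big|p\sum_T\rho_T-\lambda\Big|=O(\varepsilon).\tag{4}$$

*Step 4: conclusion.* We use the test function of the Chen–Stein method (Chen 1975). Set $u(0)=0$, and $u(j)=\int_0^1s^{j-1}e^{-\lambda s}\,ds$ for $j\ge1$. Then $0\le u\le1$, and integration by parts gives
$$\lambda u(j+1)-j\,u(j)=\mathbf 1_{j=0}-e^{-\lambda}\qquad(j\ge0).\tag{5}$$

Given that $T$ is open, the probability that $Z$ is regular and good and that $J\ne\varnothing$ is $1-O(\varepsilon)$. On this event, passing from $Z$ to $Z\triangle J$ does not decrease $f$, does not change $\psi$, and decreases $\nu$ by one. By (2) and then (4),
$$\begin{aligned}
E[f\psi\,\nu\,u(\nu)]&=p\sum_TE[f\psi\,u(\nu)\mid T\text{ open}]\\
&\le p\sum_TE[\rho_T\,f\psi\,u(\nu+1)]+O(\varepsilon)\\
&\le\lambda E[f\psi\,u(\nu+1)]+O(\varepsilon).
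\end{aligned}$$
By (5), this is (1). ∴

**Proof of Theorem 1.** All but a fraction $O(w2^{-w})$ of the pairs of vertices have $x\in U_i$ and $y\in U_j$ with $1\le i<j$. Fix such a pair. Let $\nu_i,\nu_j$ count the open strands in the two bundles, and let $d(Z)$ be the indicator of d-connection in $G_n$. By Lemma 3,
$$d=\mathbf 1_{\nu_i\ge1}\mathbf 1_{\nu_j\ge1}$$
outside an event of probability $2^{-w}$. Since $(1-e^{-\lambda})^2=\frac12+O(p)$, we have $E[d]=\frac12+O(\varepsilon)$.

Apply Lemma 4 to bundle $i$ with $\psi=\mathbf 1_{\nu_j\ge1}$, and then to bundle $j$ with $\psi=1$. This gives $E[dg]=\frac12E[g]+O(\varepsilon)$. Hence
$$\Pr(d\ne g)=E[d]+E[g]-2E[dg]=\tfrac12+O(\varepsilon).$$
Now average over pairs. Finally, $\varepsilon=O(n^{-1/300})$, because $\log_2(3/2)/160>1/300$. ∴

For the upper bounds we interpolate between the moral graph and the collapsed graph of Spirtes (1995). Let $A\subseteq V$ satisfy $\mathrm{An}(A)=A$. Define $M_A$ on $V$ as follows.

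- For each $v\in A$, make $\mathrm{Fam}(v)$ an undirected clique.
- For each component $C$ outside $A$, make $C$ an undirected clique, and add a directed edge from each member of $\mathrm{Pa}(C)$ to each member of $C$.

The directed edges never enter $A$, and they respect a topological order of the components. So $M_A$ is a chain graph.

Say that $Z$ **cuts** a component $C$ if $|Z\cap C|\ge2$ and $|C\cup\mathrm{Pa}(C)|\ge4$.

**Lemma 5:** $M_A$ is an independence map of $G$. If $A\subseteq\mathrm{An}(Z)$ and $Z$ cuts no component outside $A$, then $M_A$ agrees with $G$ on every statement with conditioning set $Z$.

Proof. Let $R=\mathrm{An}(\{x,y\}\cup Z)$. Every edge of $G$ appears in $M_A$, either undirected or with the same direction. So the anterior set of $\{x,y\}\cup Z$ in $M_A$ contains $R$, and the family of each member of $R$ is a clique in its moral graph. By (M), every d-connection of $G$ is a connection of $M_A$.

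Under the additional hypotheses the anterior set equals $R$. Each edge of its moral graph that is absent from the graph in (M) lies within $C\cup\mathrm{Pa}(C)$, for some component $C\subseteq R\setminus A$. It suffices to show that any two vertices of $(C\cup\mathrm{Pa}(C))\setminus Z$ are joined in the graph in (M) by a path avoiding $Z$.

If $|Z\cap C|\ge2$, there is at most one such vertex, since $Z$ does not cut $C$. Otherwise choose $c\in C$ with $Z\cap C\subseteq\{c\}$. Each such vertex has a directed path to $c$ that stays in $C$ after its first vertex. Along this path it reaches $\mathrm{Fam}(c)$ without meeting $Z$, and $\mathrm{Fam}(c)$ is a clique. ∴

**Proof of Theorem 2.** (a) Suppose that $k\ge1$ components can be cut, and let $C$ be the first of them in a topological order. The set $C\cup\mathrm{Pa}(C)$ has at least four vertices and is disjoint from the other $k-1$ components. Hence $n\ge4+2(k-1)$, that is, $k\le\lfloor n/2\rfloor-1$.

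For a given $Z$, let $A$ be the set of ancestors of the components that $Z$ cuts. By Lemma 5, $M_A$ is an independence map that entails all d-separations given $Z$. A set of size at most $q$ cuts at most $\lfloor q/2\rfloor$ components, so at most $B(n,q)$ sets $A$ arise.

(b) Take the graph described in Section 4. By (M), a set $Z\subseteq\{a_1,b_1,\dots,a_t,b_t\}$ d-separates $x$ and $y$ exactly when it is a union of pairs $\{a_i,b_i\}$. There are $B(n,q)$ such unions of size at most $q$.

If an acyclic model separates $x$ and $y$ given two different unions, then by Lemma 2(a) it separates them given a set containing exactly one vertex of some pair. It is therefore not an independence map. ∴

**Proof of Theorem 3.** (a) Fix $x,y$, and list the vertices of each non-trivial component as $c_1,\dots,c_m$. The **type** of $Z$ on this component is the least $j<m$ with $c_j\in Z$, or $m$ if there is none. Types partition the subsets of $W$ into at most $\prod_r m_r$ non-empty classes. Each class has the form
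$$\mathcal Z=\{Z\subseteq W:P\subseteq Z,\ Z\cap Q=\varnothing\},$$
where $P,Q\subseteq W$ are disjoint and $P$ contains one vertex from each component of type less than $m$.

Let $A=\mathrm{An}(P)$. For $Z\in\mathcal Z$ we have $A\subseteq\mathrm{An}(Z)$, and every component outside $A$ contains at most one vertex of $Z$. By Lemma 5, $M_A$ agrees with $G$ on $\mathcal Z$.

We now modify $M_A$ so that it separates $x$ and $y$ outside $\mathcal Z$. Rename the vertices of $P$ as selection variables, and those of $Q\cup\{x\}$ as latent variables. Write $x^*$ for the renamed $x$. Add fresh observed vertices carrying the names $x$ and $v_1,\dots,v_k$, where $P\cup Q=\{v_1,\dots,v_k\}$. Attach them through new latent variables $\ell_0,\dots,\ell_k$ and new selection variables $s_i$:

- add $x\leftarrow\ell_0$;
- add $\ell_{i-1}\to v_i\leftarrow\ell_i$ if $v_i\in P$;
- add $\ell_{i-1}\to v_i\to s_i\leftarrow\ell_i$ if $v_i\in Q$;
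- add $\ell_k\to s_0\leftarrow x^*$.

Every moral path from $x$ to $y$ must follow this attachment to $x^*$, and the attachment is passable exactly when $Z\in\mathcal Z$. For such $Z$, the anterior vertices and the blocked vertices within the copy of $M_A$ are the same as before the modification. So the new model connects $x$ and $y$ exactly when $Z\in\mathcal Z$ and they are d-connected given $Z$ in $G$. Take one such model for each class.

(b) Take parentless vertices $h_0=x,h_1,\dots,h_t=y$. For each $r$, with $m=m_r$, add a new directed cycle $c_1\to\cdots\to c_m\to c_1$, and new vertices $e_i,f_i$ with
$$h_{r-1}\to e_i\to c_i\leftarrow f_i\leftarrow h_r\qquad(1\le i\le m).$$
Choose one index $j$ for each cycle, reading indices modulo $m$. Let $Z$ contain $c_j$, every $e_i$ except $e_{j+1}$, and every $f_i$ except $f_j$. This gives $\prod_r m_r$ sets $Z$, each with $\mathrm{An}(Z)=V$.

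The graph in (M), with $Z$ removed, is a single path from $x$ to $y$. It is made of the segments
$$h_{r-1},\ e_{j+1},\ c_{j+1},\ \dots,\ c_{j-1},\ f_j,\ h_r .$$
So $Z$ d-connects $x$ and $y$, and no proper superset of $Z$ does. The intersection of two different such sets misses one of the cycles entirely. That cycle then lies outside the ancestral set, so the intersection d-separates $x$ and $y$. By Lemma 2(b), no member of a representing family connects $x$ and $y$ given two of these sets.

If every $m_r=2$, use instead a single strand of length $t$ from $\{x\}$ to $\{y\}$. As in Lemma 3, the d-connecting sets are the $2^t$ sets that make the strand open. Neither their proper supersets nor the intersections of two of them are d-connecting, so the same argument applies. ∴

**Proof of Theorem 4.** (a) For each vertex $s$, take a directed tree from $s$ that spans its descendants. These $n$ trees exhibit every d-connection in which $x$ and $y$ have a common ancestor with no descendant in $Z$.

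Every other d-connection has a sequence as in (W) with $r\ge1$. Indeed, if $r=0$, the common ancestor has a descendant in $Z$. It is then an ancestor in $G^Z$ of some $z\in Z$, and we may use the sequence $x,z,y$.

Fix a non-empty $Z$, and take ancestors and descendants in $G^Z$. Join two members of $Z$ if they have a common ancestor, and call the resulting connected pieces **clusters**. Different clusters have disjoint sets of ancestors. List $Z$ as $z_1,z_2,\dots$ so that each vertex, other than the first of its cluster, is joined to an earlier one.

Let $A_i$ consist of the ancestors of $z_i$ that are not ancestors of an earlier $z_j$. Each vertex of $A_i$ has a directed path to $z_i$ within $A_i$, so we can choose a tree on $A_i$ directed towards $z_i$. Let $H$ consist of these trees and all edges of $G^Z$ between different sets $A_i$. The latter edges go from lower to higher indices, so $H$ is acyclic.

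If $z_i$ is not the first of its cluster, some edge enters $A_i$ from an earlier $A_j$. Its tail is a common ancestor of $z_i$ and $z_j$ in $H$. So $H$ has the same clusters as $G^Z$. Moreover, every ancestor of a cluster is still an ancestor of that cluster in $H$.

For a cluster $K$, let $U$ be its set of ancestors. A descendant of $U$ outside $U$ belongs to no $A_i$, since otherwise $K$ would share an ancestor with another cluster. Add to $H$ a forest directed away from $U$ that reaches all these descendants, and call the result $H_K$. It is acyclic and has no edges out of $Z$.

Any vertex that shares an ancestor with a member of $K$ in $G^Z$ shares one with some member of $K$ in $H_K$. The intermediate terms of a sequence in (W) lie in a single cluster $K$, so $H_K$ exhibits the corresponding d-connection. At most $|Z|$ subgraphs are therefore needed for $Z$, which proves the first bound.

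If $G$ is strongly connected, the sets $A_i$ cover $V$, so every $H_K$ equals $H$. One spanning tree directed away from its root serves for $Z=\varnothing$. For non-empty $Z$ every vertex has a descendant in $Z$, so the $n$ trees are not needed. This proves the second bound.

(b) Let $Z$ be a set of interior vertices, no two of them consecutive. There are $\binom{n-1-i}{i}$ such sets of size $i$. Choose the edge $u_j\leftarrow u_{j+1}$ when $u_j\in Z$, and the edge $u_j\to u_{j+1}$ otherwise. The resulting path has $Z$ as its set of colliders, so it d-connects $u_1$ and $u_n$ given $Z$.

An acyclic subgraph in which $u_1$ and $u_n$ are d-connected contains exactly one edge between each two consecutive vertices. It is thus a single path whose colliders have no children. It d-connects its endpoints given only one set, namely its set of colliders.

(c) Take vertices $v_i^a$ for $0\le i\le k$ and $a\in\{0,1\}$. For $1\le i\le k$ and $a,b\in\{0,1\}$, add a **switch** $s_i^{ab}$ with $v_{i-1}^a\to s_i^{ab}\to v_i^b$. This graph is acyclic and has $6k+2$ vertices. Add the edge $v_k^0\to v_0^1$, and put $x=v_0^0$ and $y=v_k^1$.

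Let $\sigma\in\{0,1\}^{k+1}$ have $\sigma_0=\sigma_k=0$. It determines a directed path from $x$ to $y$ that passes through the vertices $v_i^{\sigma_i}$, then along the added edge, and then through the vertices $v_i^{1-\sigma_i}$. Let $Z_\sigma$ be the set of switches off this path.

A switch has only one parent, so it is never a collider. The vertices outside $Z_\sigma$ induce exactly the path just described. Hence this is the only path that d-connects $x$ and $y$ given $Z_\sigma$, and any subgraph exhibiting the d-connection contains it.

If $\sigma_i\ne\sigma'_i$, then the vertex $v_i^{\sigma_i}$ comes before the added edge on the path for $\sigma$, and after it on the path for $\sigma'$. The union of the two paths contains a directed cycle. Each of the $2^{k-1}$ sequences therefore requires its own acyclic subgraph. ∴
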